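# CHANGE-POINTS AND EDGES IN ERRORS-IN-VARIABLES REGRESSION WITH INDEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A regression function jumps across the boundary of an unknown set $G\subset\mathbb R^d$ and is otherwise only Hölder continuous. The covariate is observed with error. We assume that the regression error, whose law is unknown, is independent of the covariate, and that a known strip lies outside $G$. For known ordinary smooth measurement errors, we estimate localized integrals over $G$ with the risk bound that would hold if we were told which covariates lie in $G$. This yields minimax rates for change-points and for edges given by smooth graphs. The rates depend on the smoothness $s$ of the design density and not on that of the regression function. For a change-point and degree of ill-posedness $\alpha>1/2$, the rate is $n^{-(s+1)/(2s+2\alpha+1)}$. For arbitrary measurement errors and a known or analytic design density, bounded away from zero on a cube that supports it, we locate change-points and analytic edges at the rate $n^{-c/\log\log n}$. For normal errors this is optimal up to the value of $c$, whereas without independence only logarithmic rates are possible.

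## 1. INTRODUCTION

From direct observations, the position of a jump can be estimated at the rate $n^{-1}$ (Korostelev 1987). The corresponding theory for edges is in Korostelev and Tsybakov (1993). Neumann (1997) took up indirect observations, namely deconvolution and errors-in-variables regression. For functions that are Lipschitz apart from the jump he obtained the minimax rate $n^{-1/(\alpha+3/2)}$, where $\alpha$ is the degree of ill-posedness. He proposed edges in higher dimensions as the next problem.

Later work has described how the rate depends on the function away from the jump. In the white noise convolution model, Goldenshluger, Tsybakov and Zeevi (2006) found the rate $n^{-(\beta+1)/(2\beta+2\alpha+1)}$ for smoothness $\beta\ge1$ and $\alpha>1/2$; see also Goldenshluger, Juditsky, Tsybakov and Zeevi (2008). Boysen, Bruns and Munk (2009) obtained $n^{-1/2}$ for step functions. Convex edges were treated by Goldenshluger and Zeevi (2006). Convex supports under normal errors, where rates are logarithmic, were treated by Brunel, Klusowski and Yang (2021). Kang, Gong, Gao and Qiu (2015) proposed a jump estimator for errors-in-variables regression that does not use the error law. The nonparametric lower bounds for change-points share one mechanism: after blurring, a small change of the continuous part imitates a displacement of the jump.

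We show that this mechanism does not determine the rate in errors-in-variables regression, once the regression error is independent of the covariate. Displacing the jump moves probability mass across the gap in the graph of the regression function. A small continuous perturbation moves mass only over a short vertical distance. The two effects can cancel in the mean of the response, but they can be told apart in its distribution. This does not conflict with Neumann's lower bound. Following Fan and Truong (1993), he uses conditional densities that are affine in the regression function, and these do not form a location family.

Our main result for ordinary smooth errors is Theorem 2.1. It says that, locally, we can work as if we knew on which side of the edge each unobserved covariate lies. It holds in every dimension and for arbitrary Borel sets that avoid a known strip. From it we derive the minimax rates for change-points and smooth edges (Theorems 2.2 and 4.1). With a smooth design, the jump of a merely Hölder continuous function can be located at almost the parametric rate, whatever the value of $\alpha$.

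The effect is larger still for normal errors. With a uniform design, the minimax rate changes from logarithmic to $\exp\{-\Theta(\log n/\log\log n)\}$ (Theorems 3.1 and 4.2, Proposition 4.1). Neither error law has to be known for this.

Independence of the regression error was used for identification by Schennach and Hu (2013). We remove its unknown law by cross-multiplying characteristic functions, a device used by Gassiat, Le Corff and Lehéricy (2022). Aragam and Tai (2023) found a rate of the form $n^{-c/\log\log n}$ for normal mixtures whose mixing measure lives on two separated intervals. Their problem is the closest relative of the one in Section 3. In ours, the two components are pieces of an unknown graph and touch in the covariate direction.

## 2. ESTIMATION WITH ORDINARY SMOOTH MEASUREMENT ERRORS

We observe $n$ independent copies of $(Y,Z)$, where
$$Y=X+\varepsilon\in\mathbb R^d,\qquad Z=m(X)+\eta, \tag{2.1}$$
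and $X,\varepsilon,\eta$ are independent. Write $x=(x',x_d)$ and $\Omega=[0,1]^d$. Let $\psi_\varepsilon,\psi_\eta$ be the characteristic functions of the errors, and let $\mathcal Fq(\omega)=\int q(x)e^{i\omega\cdot x}dx$. Fix $0<c_1\le1/4$, $C_1\ge2$, $0<\beta\le1$ and $t_0>0$. We assume:

**(A1)** $m=m_0+J1_G$ for a Borel set $G\subset\{x_d\ge1/3\}$. The functions $m_0$ and $J$ are bounded by $C_1$ and Hölder continuous with exponent $\beta$ and constant $C_1$, and $|J|\ge c_1$.

**(A2)** $X$ has a density $f\le C_1$, and $f\ge c_1$ on $\Omega$.

**(A3)** $|\psi_\eta(t)|\ge1/2$ for $|t|\le t_0$.

Condition (A3) holds, for example, if $E|\eta|\le1/(2t_0)$. A *parameter point* consists of $m_0$, $J$, $G$, $f$ and the law of $\eta$, all of which are unknown. Suprema of risks are taken over the parameter points satisfying the stated assumptions. The generic positive constants $c,C$ depend neither on $n$ nor on the parameter point. In this section we also assume:

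**(A4)** The law of $\varepsilon$ is known, and $|\psi_\varepsilon(\omega)|\ge c(1+|\omega|)^{-\alpha}$ for all $\omega$.

For a smooth, compactly supported real function $q$ put
$$\mu(q)=\int_Gqf,\qquad \|q\|_{(\alpha)}^2=\int|\mathcal Fq(\omega)|^2(1+|\omega|)^{2\alpha}d\omega .$$
As in Neumann (1997), define $q^*$ by $\mathcal Fq^*(\omega)=\mathcal Fq(\omega)/\psi_\varepsilon(-\omega)$. Then $Eq^*(x+\varepsilon)=q(x)$. Since the density of $Y$ is at most $C_1$, we also have $Eq^*(Y)^2\le C\|q\|_{(\alpha)}^2$. If the labels $1_G(X_i)$ were observed, then $n^{-1}\sum q^*(Y_i)1_G(X_i)$ would estimate $\mu(q)$ with mean squared error at most $C\|q\|_{(\alpha)}^2/n$. We want the same bound without the labels.

What we can compute is
$$\hat a(q,t)=\frac1n\sum_{j=1}^nq^*(Y_j)e^{itZ_j},\qquad a(q,t)=E\hat a(q,t)=\psi_\eta(t)\int qe^{itm}f .$$
On a cube of side $h$, the values of $e^{i\tau m}$ form two clusters of diameter $O(h^\beta)$. A polynomial that is flat to order $k$ at both clusters turns $e^{i\tau m}$ into $1_G$, with error $O(h^{\beta k})$. We are free to choose $k$, and this is why $\beta$ drops out. A minimum distance estimator saves us from estimating the clusters and $\psi_\eta$ separately.

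Fix $\kappa>0$, and let $q\not\equiv0$ be supported in a subcube of $\Omega$ of side $n^{-\kappa}$. Define $h$ by $1/h=\lceil n^{\kappa d/(2d+2\alpha)}\rceil$. Fix an integer $k$ with $h^{\beta k}=O(n^{-1/2}h^{2d})$, let $\tau=\min\{1/C_1,\ t_0/(12k+6)\}$, and put
$$\mathcal T=\{0,\tau,\dots,(12k+6)\tau\},\qquad \mathcal U=\Omega\cap h\mathbb Z^d. \tag{2.2}$$
For $u\in\mathcal U$ let $\varphi_u=\varphi((\cdot-u)/h)$. Here $\varphi$ is smooth, takes values in $[0,1]$, equals one on $[-\frac14,\frac14]^d$ and vanishes outside $[-1,1]^d$. Define
$$|||a|||^2=\sum_{t\in\mathcal T}\Big(\frac{|a(q,t)|^2}{\|q\|_{(\alpha)}^2}+h^{2\alpha}\sum_{u\in\mathcal U}|a(\varphi_u,t)|^2\Big). \tag{2.3}$$
Choose a parameter point whose array $\tilde a$ minimizes $|||\hat a-\tilde a|||$ up to $n^{-1/2}$. The choice is measurable if we take the first such point from a countable family whose arrays are dense. Let $\hat\mu(q)$ be the value of $\mu(q)$ at this point.

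**Theorem 2.1.** *Assume (A1) through (A4), and let $\kappa>0$. There is a constant $C$ such that, for every $n$ and every smooth $q$ supported in a subcube of $\Omega$ of side $n^{-\kappa}$,*
$$\sup E(\hat\mu(q)-\mu(q))^2\le C\|q\|_{(\alpha)}^2/n .$$

We apply this to sets of the form
$$G=\{x:\ x_d>g(x')\},\qquad 1/3\le g\le2/3 . \tag{2.4}$$
For $d=1$ the function $g$ is a number, the change-point $\vartheta$. Let $\|\cdot\|_*$ be the supremum norm on $[\frac14,\frac34]^{d-1}$, which for $d=1$ is the absolute value. Let $\Sigma(s)$ be the usual Hölder ball of order $s$ and radius $C_1$ on the unit cube. Thus $\Sigma(1)$ consists of Lipschitz functions.

**(A5)** $G$ has the form (2.4), and $f\in\Sigma(s)$ for some $s>0$. If $d\ge2$, then $g\in\Sigma(\gamma)$ for some $\gamma>1$. If $d=1$, we put $\gamma=\infty$.

Define
$$p=\min(\gamma,s+1),\qquad \frac1r=2+\frac{d-1}\gamma+\frac{2\alpha-1}p,\qquad
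\Delta_n=\begin{cases}n^{-r},&d=1,\\ (\log n/n)^r,&d\ge2.\end{cases}$$

**Theorem 2.2.** *Assume (A1) through (A5) with $\alpha>1/2$. Then there is an estimator $\hat g$ with*
$$\sup E\|\hat g-g\|_*^2\le C\Delta_n^2 .$$
*In particular, a change-point can be estimated at the rate $n^{-(s+1)/(2s+2\alpha+1)}$, for every $\beta>0$.*

*Remark 1.*

1) Neumann's smoothness conditions correspond to $d=1$ and $\beta=s=1$. His rate is then still minimax under (2.1), but the obstacle is now the design density. For every $s>1$ the rate is faster, and its exponent tends to $1/2$ as $s\to\infty$. Without independence, his lower bound holds even for a known design that is constant near the jump.

2) For $d=1$ the rate is that of estimating a quantile of $X$ from the $Y_i$ alone; compare Dattner, Reiß and Trabs (2016).

3) Our estimators use the constants of the classes. We do not address adaptation or efficient computation.

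## 3. ESTIMATION WITH ARBITRARY ERRORS

We now drop (A4). Call a function on the unit cube *analytic* if it has a holomorphic extension, bounded by $C_1$, to a fixed complex neighbourhood of that cube.

**(A6)** $X$ takes values in $\Omega$, and $G$ has the form (2.4) with $g$ analytic. For $d=1$ the last condition is empty. In addition, one of the following holds:

(a) the law of $\varepsilon$ is known but arbitrary, and $f$ is unknown and analytic;

(b) $f$ is known, and the law of $\varepsilon$ is unknown, subject to $|\psi_\varepsilon|\ge1/2$ on $[-t_0,t_0]^d$.

In case (b) the law of $\varepsilon$ is part of the parameter point. In both cases we can fix $0<t_1\le t_0$ such that $|\psi_\varepsilon|\ge1/2$ and $|\mathcal Ff|\ge1/2$ on $[-t_1,t_1]^d$.

Let $\Psi(\omega,t)$ be the characteristic function of $(Y,Z)$ and $\hat\Psi$ its empirical version. Put
$$\|\Psi\|_\circ^2=\int_{[-t_1,t_1]^d}\Big(|\Psi(\omega,0)|^2+\int_{-t_1}^{t_1}|\Psi(\omega,t)|^2dt\Big)d\omega .$$
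As before, choose a parameter point whose $\tilde\Psi$ minimizes $\|\hat\Psi-\tilde\Psi\|_\circ$ up to $n^{-1/2}$. Let $\hat g$ be its edge. No bandwidth is involved.

**Theorem 3.1.** *Assume (A1) through (A3) and (A6). Then, for all large $n$,*
$$\sup E\|\hat g-g\|_*^2\le n^{-c/\log\log n}.$$

This bound is smaller than every power of $1/\log n$. It covers normal errors, errors without moments, and characteristic functions that vanish outside a neighbourhood of the origin.

## 4. LOWER BOUNDS

**4.1. Ordinary smooth errors.** We use the following counterpart of (A4), of the kind employed by Fan (1991).

**(A7)** $|\partial^l\psi_\varepsilon(\omega)|\le C(1+|\omega|)^{-\alpha}$ for all $\omega$ and all multi-indices with $|l|\le d$.

Both (A4) and (A7) hold for gamma and Laplace errors when $d=1$, and for $\psi_\varepsilon(\omega)=(1+|\omega|^2)^{-\alpha/2}$ in every dimension.

**Theorem 4.1.** *Assume (A7) with $\alpha>1/2$. Let $\eta$ have a fixed nondegenerate normal law, and let $m=1_G$. Then, for all large $n$,*
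$$\inf_{\hat g}\sup E\|\hat g-g\|_*^2\ge c\Delta_n^2,$$
*where the supremum is over all $f,g$ satisfying (A2) and (A5).*

So $\Delta_n$ is the minimax rate. An unknown Hölder continuous regression function and an unknown law of $\eta$ cost only a constant factor, compared with a binary image in normal noise.

**4.2. Normal errors.** Here the continuous part of $m$ does have an effect.

**Theorem 4.2.** *Let $X$ be uniform on $\Omega$. Let $\eta$ and the coordinates of $\varepsilon$ be independent, with fixed nondegenerate normal laws. Then, for all large $n$,*
$$\inf_{\hat g}\sup E\|\hat g-g\|_*^2\ge n^{-C/\log\log n}.$$
*The supremum is over all $m$ satisfying (A1) and (2.4), with $J=1$, $g$ constant and $m_0$ Lipschitz with constant one.*

The proof matches the mixed moments of two Lipschitz graphs. For this we need a graph on which no polynomial of degree $k$ is smaller than $C^{-k}$ times the size of its coefficients. We obtain one by passing the graph through a sheared product of two finite Cantor sets. The idea was suggested by the non-pluripolar curve of Diederich and Fornæss (1982).

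Finally, Theorem 3.1 fails if only the conditional mean of $Z$ is modelled.

**Proposition 4.1.** *Let $d=1$, and let $X$, $\varepsilon$ and the class of functions $m$ be as in Theorem 4.2, with $|m|\le2$. Replace the second equation of (2.1) by $Z\in\{-2,2\}$ and $E(Z\mid X,\varepsilon)=m(X)$. Then, for all large $n$,*
$$\inf_{\hat\vartheta}\sup E(\hat\vartheta-\vartheta)^2\ge c(\log n)^{-8}.$$

## 5. PROOFS

Both upper bounds rest on a comparison of two parameter points. We mark the second by tildes. Let $1/h$ and $k\ge1$ be integers, let $0<\tau\le1/C_1$ and $\lambda\ge0$, and define $\mathcal T,\mathcal U$ by (2.2). Put $W_u=u+[-2h,2h]^d$. Let $\varphi_u$, $u\in\mathcal U$, be any functions with
$$0\le\varphi_u\le1,\qquad \varphi_u(x)\ge\tfrac12\ \text{ if }|x-u|_\infty\le\tfrac h4,\qquad \varphi_u(x)\le\lambda\ \text{ if }|x-u|_\infty>h. \tag{5.1}$$
Pointwise conditions on test functions are required only where $f+\tilde f>0$. Define
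$$A(q,t)=\int qe^{itm}f,\qquad N(q,t)=A(q,t)\tilde A(\varphi_0,t)-\tilde A(q,t)A(\varphi_0,t),$$
$$\rho(q)=\max_{t\in\mathcal T}|N(q,t)|,\qquad \sigma=\int\varphi_0f .$$

**Lemma 5.1.** *Let both parameter points satisfy (A1) and (A2). There is a constant $B$, depending only on $d,\beta,c_1,C_1,\tau$, with the following property. Suppose that $Bh^\beta\le1/2$ and*
$$(Bh^\beta)^k+B^k\big(\lambda+\max_u\rho(\varphi_u)\big)\le h^{2d}/B. \tag{5.2}$$
*If $|q|\le1$, and $|q|\le\lambda$ outside some $W_u$, then*
$$|\mu(q)-\tilde\mu(q)|\le\frac B{h^d}\Big\{\big[(Bh^\beta)^k+|\sigma-\tilde\sigma|\big]\int|q|(f+\tilde f)+B^k\big(\lambda+\rho(q)\big)\Big\}. \tag{5.3}$$

*Proof.* Put $U(x,y)=m(x)+\tilde m(y)$ and $V(x,y)=\tilde m(x)+m(y)$. Then
$$N(q,t)=\iint q(x)\varphi_0(y)\big[e^{itU}f(x)\tilde f(y)-e^{itV}\tilde f(x)f(y)\big]dx\,dy. \tag{5.4}$$
Taking $B$ large makes $h$ as small as we need. In particular, $W_0$ meets neither $G$ nor $\tilde G$. By (A2) and (5.1), all integrals $\int\varphi_uf$ and $\int\varphi_u\tilde f$ are at least $ch^d$.

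(i) *Local labels.* Fix $u\in\mathcal U$. On $W_u\times W_0$ we have
$$U=m_0(u)+\tilde m_0(0)+J(u)1_G(x)+O(h^\beta).$$
Hence $e^{i\tau U}$ lies within $Ch^\beta$ of one of two points $\zeta_0,\zeta_1$ of the unit circle, according as $1_G(x)$ is $0$ or $1$. We have $|\zeta_0-\zeta_1|\ge2\delta$, where $\delta=\sin(\tau c_1/2)$. In the same way, $V$ and $\tilde G$ give points $\tilde\zeta_0,\tilde\zeta_1$ with $|\tilde\zeta_0-\tilde\zeta_1|\ge2\delta$.

There is an ordering $(\zeta_0',\zeta_1')$ of the last two points for which the sets $\{\zeta_0,\zeta_0'\}$ and $\{\zeta_1,\zeta_1'\}$ are at distance at least $\delta$. Indeed, if $|\tilde\zeta_i-\zeta_j|<\delta$ for some $i,j$, take $\zeta_j'=\tilde\zeta_i$ and use the triangle inequality. Otherwise either ordering works.

With $Q(\zeta)=(\zeta-\zeta_0)(\zeta-\zeta_0')$, the cubic
$$\Theta_u(\zeta)=Q(\zeta)\Big[\frac1{Q(\zeta_1)}-(\zeta-\zeta_1)\frac{\zeta_1+\zeta_1'-\zeta_0-\zeta_0'}{Q(\zeta_1)Q(\zeta_1')}\Big]$$
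has coefficients bounded by $C$. It equals $0$ at $\zeta_0,\zeta_0'$ and $1$ at $\zeta_1,\zeta_1'$. Thus, on $W_u\times W_0$,
$$\Theta_u(e^{i\tau U})=1_G(x)+O(h^\beta),\qquad \Theta_u(e^{i\tau V})=1_{G_u}(x)+O(h^\beta), \tag{5.5}$$
where $G_u$ is either $\tilde G$ or its complement.

(ii) *Flattening.* We use the classical polynomial
$$H_k(z)=(2k+1)\binom{2k}k\int_0^zv^k(1-v)^kdv .$$
Its coefficients have absolute sum at most $24^k$. It satisfies $H_k(z)+H_k(1-z)=1$, and $|H_k(z)|\le(24|z|)^k$ for complex $|z|\le1$.

Let $\Theta$ be a polynomial of degree at most six with coefficients bounded by $C$. Suppose that there are sets $W,S,\tilde S$ such that, on $W\times W_0$,
$$\Theta(e^{i\tau U})=1_S(x)+O(h^\beta),\qquad\Theta(e^{i\tau V})=1_{\tilde S}(x)+O(h^\beta).$$
Then $H_k\circ\Theta$ satisfies these relations with errors at most $(Ch^\beta)^k$. Its degree is at most $12k+6$, and its coefficients have absolute sum at most $C^k$.

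Let $|q|\le1$, with $|q|\le\lambda$ outside $W$. Form the linear combination of (5.4) over $t\in\mathcal T$ with the coefficients of $H_k\circ\Theta$. Since $|q(x)\varphi_0(y)|\le\lambda$ outside $W\times W_0$, we obtain
$$\Big|\tilde\sigma\int_Sqf-\sigma\int_{\tilde S}q\tilde f\Big|\le(Ch^\beta)^k\int|q|(f+\tilde f)+C^k(\lambda+\rho(q)). \tag{5.6}$$

(iii) *Consistency of the labels.* Suppose that $|u-u'|_\infty\le h$ and $G_u\ne G_{u'}$. By (5.5), inequality (5.6) applies with
$$\Theta=(\Theta_u-\Theta_{u'})^2,\quad W=u+[-h,h]^d,\quad S=\emptyset,\quad \tilde S=\mathbb R^d,\quad q=\varphi_u .$$
Its left side is at least $ch^{2d}$. This contradicts (5.2) if $B$ is large.

If $G_0=\tilde G^c$, the same contradiction arises with $\Theta=\Theta_0$ and $q=\varphi_0$, because $W_0$ meets neither $G$ nor $\tilde G$. As the grid is connected, $G_u=\tilde G$ for all $u$.

Now apply (5.6) with $\Theta=\Theta_u$, $W=W_u$, $S=G$ and $\tilde S=\tilde G$. Together with $\tilde\sigma\ge ch^d$ and
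$$\tilde\sigma(\mu-\tilde\mu)=(\tilde\sigma\mu-\sigma\tilde\mu)+(\sigma-\tilde\sigma)\tilde\mu,$$
this gives (5.3). ∎

*Proof of Theorem 2.1.* By homogeneity we may assume $|q|\le1$. The Cauchy–Schwarz inequality gives
$$\|q\|_1\le Cn^{-\kappa d/2}\|q\|_{(\alpha)}\le Ch^{d+\alpha}\|q\|_{(\alpha)} . \tag{5.7}$$
The error never exceeds $C\|q\|_1$, so we may assume that $n$ is large.

Let tildes denote the chosen parameter point, and put $D=|||a-\tilde a|||$. There are $O(h^{-d})$ grid points, and $\|\varphi_u\|_{(\alpha)}^2\le Ch^{d-2\alpha}$. Hence $E|||\hat a-a|||^2\le C/n$. Since $D\le2|||\hat a-a|||+n^{-1/2}$, we get $ED^2\le C/n$.

The factor $\tilde\psi_\eta$ cancels in the identity
$$\psi_\eta(t)N(q,t)=(a-\tilde a)(q,t)\,\tilde A(\varphi_0,t)-\tilde A(q,t)\,(a-\tilde a)(\varphi_0,t). \tag{5.8}$$
By (A3) and (2.3), it follows that
$$\rho(q)\le CD\big(h^d\|q\|_{(\alpha)}+h^{-\alpha}\|q\|_1\big),\qquad \rho(\varphi_u)\le CDh^{d-\alpha}.$$
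The term $t=0$ of (2.3) gives $|\sigma-\tilde\sigma|\le Dh^{-\alpha}$.

We use Lemma 5.1 with $\lambda=0$. If $D\le ch^{d+\alpha}$ with $c$ small, then (5.2) holds by the choice of $k$, and (5.3) yields
$$|\mu(q)-\tilde\mu(q)|\le CD\|q\|_{(\alpha)}+C\big(n^{-1/2}+Dh^{-d-\alpha}\big)\|q\|_1 .$$
If $D>ch^{d+\alpha}$, the same inequality follows from the trivial bound $C\|q\|_1$. By (5.7), its right side is at most $C(D+n^{-1/2})\|q\|_{(\alpha)}$. ∎

*Proof of Theorem 2.2.* We first apply the usual median device. Split the sample into an odd number $\ell=O(\log n)$ of blocks of size $\lfloor n/\ell\rfloor$. Let $\bar\mu(q)$ be the median of the estimates $\hat\mu(q)$ from the blocks. If the median deviates by more than $z$, so do half of the estimates. Hence Theorem 2.1 and Chebyshev's inequality give
$$P\big(|\bar\mu(q)-\mu(q)|>z\big)\le\big(C\sqrt{\ell/n}\,\|q\|_{(\alpha)}/z\big)^{\ell}. \tag{5.9}$$
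The same holds for $\mu^c(q)=\int_{G^c}qf$, starting from the estimate $\hat a(q,0)-\hat\mu(q)$.

(i) *A uniform bound.* Put $\Delta=(\log n/n)^r$, $b=\Delta^{1/\gamma}$ and $w=\Delta^{1/p}$. Then $\Delta=o(w)$, $w\le b$, and
$$\Delta^2b^{d-1}w^{2\alpha-1}=\log n/n . \tag{5.10}$$
For $d=1$, the variable $x'$ and the integrals over it are absent in what follows.

Let $K\ge0$ be smooth, supported in $[-1,1]^{d-1}$ and positive in the interior. Write $\|R\|$ for the supremum norm on this cube. By equivalence of norms, there is $0<c_0<1$ such that every nonzero polynomial $R$ of degree less than $\gamma$ satisfies
$$\int KR^2\ge c_0\|R\|^2,\qquad \int K\,1\{|R|>c_0\|R\|\}\ge c_0 . \tag{5.11}$$
Put $M=1+3/c_0$. Choose $\xi\in C_c^\infty(\mathbb R)$ equal to one on $[-M,M]$, with $\int_0^\infty z^j\xi(z)dz=0$ for all integers $0\le j\le s$. Let $\xi_\pm$ be smooth probability densities supported in $\pm[1,2]$.

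Let $v$ run through a grid of mesh $\Delta$ in $[\frac14,\frac34]^{d-1}$, and write $y=(x'-v)/b$. Let $\mathcal P_v$ consist of the polynomials in $x'-v$ of degree less than $\gamma$ whose coefficients lie in $\Delta\mathbb Z\cap[-2C_1,2C_1]$ and whose constant term lies in $[\frac14,\frac34]$. By Taylor's formula, some $P_0\in\mathcal P_v$ satisfies $|P_0-g|\le C\Delta$ for $|y|_\infty\le1$.

For $P\in\mathcal P_v$ and $|l|<\gamma$ define
$$q_{P,l}(x)=y^lK(y)\,\xi\Big(\frac{x_d-P(x')}w\Big),\qquad q_{P,\pm}(x)=K(y)\,\xi_\pm\Big(\frac{x_d-P(x')}w\Big),$$
$$\Lambda(P)=b^{1-d}\max\big\{|\mu(q_{P,-})|,\ |\mu^c(q_{P,+})|,\ \max_l|\mu(q_{P,l})|\big\}.$$
The number of these test functions is polynomial in $n$. For large $n$, each is supported in a subcube of $\Omega$ of side $n^{-\kappa}$, with $\kappa>0$ fixed. Its support has volume $O(b^{d-1}w)$, and its derivatives of order $j$ are $O(w^{-j})$. By interpolation between integer orders, $\|q\|_{(\alpha)}^2\le Cb^{d-1}w^{1-2\alpha}$.

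Let $\bar\Lambda$ be $\Lambda$ computed from the medians, with $\ell$ a large multiple of $\log n$. By (5.9) and (5.10), with probability at least $1-n^{-2}$ we have $|\bar\Lambda-\Lambda|\le C\Delta$ for all $v$ and $P$. We work on this event. Let $\hat P$ minimize $\bar\Lambda$ over $\mathcal P_v$.

Wherever $|P-g|\le Mw$, the properties of $\xi$ give
$$\int_g^\infty\xi\Big(\frac{x_d-P}w\Big)f\,dx_d=\int_g^Pf\,dx_d+O(w^{s+1})=(P-P_0)\bar f+O(\Delta), \tag{5.12}$$
where $c_1\le\bar f(x')\le C_1$. Also $\mu(q_{P_0,-})=\mu^c(q_{P_0,+})=0$. So $\Lambda(P_0)\le C\Delta$, and hence $\Lambda(\hat P)\le C\Delta$.

If $\hat P(x')-g(x')>2w$, the vertical section of the support of $q_{\hat P,-}$ lies in $G$. If $g(x')-\hat P(x')>2w$, that of $q_{\hat P,+}$ lies in $G^c$. Therefore
$$\int K\,1\{|\hat P-g|>2w\}\,dy\le C\Delta/w=o(1).$$
Regard $R=\hat P-P_0$ as a polynomial in $y$. For large $n$, (5.11) now gives $\|R\|\le3w/c_0$. Thus (5.12) applies to $\hat P$, and $|\int y^lKR\bar f\,dy|\le C\Delta$ for all $|l|<\gamma$. Combining these bounds with the coefficients of $R$, we get
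$$c_0c_1\|R\|^2\le\int KR^2\bar f\,dy\le C\Delta\|R\| .$$
So $|\hat P(v)-g(v)|\le C\Delta$.

Let $\hat g(x')=\hat P(v)$ for the grid point $v$ nearest to $x'$. As $g$ is Lipschitz, $\|\hat g-g\|_*\le C\Delta$ with probability at least $1-n^{-2}$. The loss is bounded, so this proves the theorem for $d\ge2$.

(ii) *Removing the logarithm for $d=1$.* Call the estimator just constructed $\bar\vartheta$. Now put $\Delta=n^{-r}$ and $w=\Delta^{1/p}$. Then $|\bar\vartheta-\vartheta|\le w$ with probability at least $1-n^{-2}$.

Let $q_u=\xi((\cdot-u)/w)$, so that $n^{-1/2}\|q_u\|_{(\alpha)}\le C\Delta$. Use medians with $\ell=5$, and define
$$\hat\vartheta=\bar\vartheta-w+\Delta\,\#\{u\in\Delta\mathbb Z:\ |u-\bar\vartheta|\le w,\ \bar\mu(q_u)\le0\}.$$
For $|u-\vartheta|\le2w$ we have $\mu(q_u)=\int_\vartheta^uf+O(\Delta)$, as in (5.12). Let $E_u$ be the event that $1\{\bar\mu(q_u)\le0\}\ne1\{u\le\vartheta\}$. By (5.9),
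$$P(E_u)\le C(1+|u-\vartheta|/\Delta)^{-5}.$$
If $|\bar\vartheta-\vartheta|\le w$, then $|\hat\vartheta-\vartheta|\le\Delta(1+\sum1_{E_u})$, where the sum is over $u\in\Delta\mathbb Z$ with $|u-\vartheta|\le2w$. The $L_2$-norm of this sum is at most $\sum P(E_u)^{1/2}\le C$. ∎

**Lemma 5.2.** *Let $\nu$ be a signed measure of total variation at most $2$ on a fixed cube in $\mathbb R^j$. Suppose that the $L_2$-norm of $\mathcal F\nu$ on $[-t_1,t_1]^j$ is at most $CL^{-L}$, where $L$ is a large integer. Then there is $c_2>0$, independent of $\nu$ and $L$, such that $|\mathcal F\nu(\zeta)|\le e^{-L}$ for all $\zeta\in\mathbb C^j$ with $|\zeta|_\infty\le c_2L$.*

*Proof.* Let $T$ be the Taylor polynomial of $\mathcal F\nu$ of degree $L-1$. The exponential series gives
$$|\mathcal F\nu(\zeta)-T(\zeta)|\le(C|\zeta|_\infty/L)^L\qquad\text{for }|\zeta|_\infty\le cL .$$
So the $L_2$-norm of $T$ on $[-t_1,t_1]^j$ is at most $(C/L)^L$.

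Expand $T$ in orthonormal products of Legendre polynomials. Those of degree less than $L$ have coefficient sums at most $C^L$. Hence the coefficients of $T$ have absolute sum at most $(C/L)^L$. For $|\zeta|_\infty\le c_2L$ and large $L$ we obtain $|\mathcal F\nu(\zeta)|\le(Cc_2)^L$, with $C$ independent of $c_2$. Choose $c_2$ small. ∎

*Proof of Theorem 3.1.* Let tildes denote the chosen point. Put $D=\|\Psi-\tilde\Psi\|_\circ$ and $L=\lfloor\log n/(4\log\log n)\rfloor$. Then $ED^2\le C/n$. So $D\le n^{-1/4}\le L^{-L}$ with probability at least $1-Cn^{-1/2}$. It suffices to show that $\|g-\tilde g\|_*\le Ce^{-cL}$ on this event.

(i) *Eliminating the errors.* Let $\Phi$ be the characteristic function of $(X,m(X))$, and put $\Gamma=\psi_\eta\Phi-\tilde\psi_\eta\tilde\Phi$. Then
$$\psi_\varepsilon\Gamma=\Psi-\tilde\Psi-(\psi_\varepsilon-\tilde\psi_\varepsilon)\tilde\psi_\eta\tilde\Phi .$$
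In case (a) the last term vanishes. In case (b) we have $|\psi_\varepsilon-\tilde\psi_\varepsilon|\le2|\Psi-\tilde\Psi|(\cdot,0)$ on $[-t_1,t_1]^d$. In both cases $\Gamma$ has $L_2$-norm at most $CD$ on $[-t_1,t_1]^{d+1}$.

Let $X$ and $\tilde X$ be independent with densities $f$ and $\tilde f$, and put $S=m(X)+\tilde m(\tilde X)$. Let $\nu$ be the law of $(X,\tilde X,S)$ minus the law of $(\tilde X,X,S)$. As in (5.8),
$$\psi_\eta(t)\,\mathcal F\nu(\omega,\omega',t)=\Gamma(\omega,t)\tilde\Phi(\omega',t)-\tilde\Phi(\omega,t)\Gamma(\omega',t).$$
So Lemma 5.2 applies to $\nu$. Cauchy's estimates in $(\omega,\omega')$ give
$$\Big|\int x^ly^{l'}e^{itz}\,d\nu(x,y,z)\Big|\le e^{-L}\qquad\text{if } |l|_\infty,\ |l'|_\infty,\ |t|\le c_2L. \tag{5.13}$$
Note that $N(q,t)=\int q(x)\varphi_0(y)e^{itz}d\nu$ and $\int q(f-\tilde f)=\int q(x)\,d\nu$.

(ii) *Moments over $G$.* Take $\tau=1/C_1$. Fix $h$, independent of $n$, with $1/h$ an integer and $Bh^\beta\le1/2$. Let $M=\lfloor c_3L\rfloor$, where $c_3$ is so small that $2M\le c_2L$ and $9^{dM}\le e^{L/2}$. We use the Bernstein polynomials
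$$\varphi_u(x)=\prod_{i=1}^d\ \sum_{j:\ -h/2\le j/M-u_i<h/2}\binom Mjx_i^j(1-x_i)^{M-j}.$$
They sum to one over $u\in\mathcal U$, and each has coefficient sum at most $3^{dM}$. By Hoeffding's inequality, they satisfy (5.1) on $\Omega$ with $\lambda=2d\,e^{-Mh^2/8}$.

Let $k=\lfloor c_4L\rfloor$, where $c_4$ is so small that $(12k+6)\tau\le c_2L$ and $B^k(\lambda+e^{-L/2})\le Ce^{-cL}$. By (5.13), both $|\sigma-\tilde\sigma|$ and $\rho(x^l\varphi_u)$ are at most $e^{-L/2}$ for $|l|_\infty\le M$. In particular, (5.2) holds for large $n$. Apply (5.3) to $q=x^l\varphi_u$ and sum over $u$. This gives
$$\Big|\int_Gx^lf-\int_{\tilde G}x^l\tilde f\Big|\le Ce^{-c_5L}\qquad\text{for }|l|_\infty\le M. \tag{5.14}$$

(iii) *From moments to the edge.* Truncating the Chebyshev expansion of an analytic function at degree $j$ in each variable gives a uniform error at most $Ce^{-cj}$. The resulting polynomial has coefficient sum at most $C^j$. Take $j=\lfloor c_6L\rfloor$ with $c_6$ small.

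In case (a), approximate $f-\tilde f$ in this way and use (5.13). This gives
$$\int(f-\tilde f)^2\le Ce^{-cj}+C^je^{-L}\le Ce^{-cL}.$$
In case (b) we have $f=\tilde f$. Next approximate $\tilde g-g$ and use (5.14):
$$c_1\int(\tilde g-g)^2dx'\le\int(\tilde g-g)(1_G-1_{\tilde G})f\,dx\le\|f-\tilde f\|_1+Ce^{-cj}+C^je^{-c_5L}\le Ce^{-cL}.$$
Since $\tilde g-g$ is uniformly Lipschitz, $\|\tilde g-g\|_*^{d+1}\le C\int(\tilde g-g)^2dx'$. ∎

*Proof of Theorem 4.1.* Put $\Delta=\Delta_n$, $b=\Delta^{1/\gamma}$ and $w=\Delta^{1/p}$. Fix an integer $N\ge\alpha+d$ and a small $\theta>0$. Fix a density $f_0\le1/2$ that equals $1/2$ on $\Omega$ and is at least $c(1+|x|)^{-2d}$ everywhere.

We construct a base point $(f_0,g_0)$ and alternatives $(f_v,g_v)$, with corresponding sets $G_0$ and $G_v$. For $d=1$ there is one alternative. For $d\ge2$ there are at least $cb^{1-d}$. Their centres $v$ are chosen so that the perturbations of the edge have disjoint supports in $[\frac14,\frac34]^{d-1}$. Put
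$$\delta_+=f_v1_{G_v}-f_01_{G_0},\qquad \delta_-=f_v1_{G_v^c}-f_01_{G_0^c}.$$

(i) *Construction.* Let $K\ge0$ be a nonzero smooth function supported in $(0,1)^{d-1}$, with $K=1$ if $d=1$.

Suppose first that $p=s+1$. We adapt the moment cancellation in Neumann's lower bound, applying it on both sides of the edge. Let $g_0=1/2$ and $g_v=1/2+a$, where $a(x')=\theta\Delta K((x'-v)/b)$. Choose smooth functions $\chi_j^\pm$, supported in $\pm(1,2)$, with $\int z^i\chi_j^\pm(z)dz=1\{i=j\}$ for $0\le i,j<N$. Set
$$f_v(x)=f_0(x)+\frac12\sum_{j<N}\frac{(a(x')/w)^{j+1}}{j+1}\,(\chi_j^+-\chi_j^-)\Big(\frac{x_d-1/2}w\Big).$$
The perturbation has integral zero, and its derivatives of order $i$ are $O(\theta w^{s-i})$. On every vertical line, the moments of $\delta_\pm$ of order less than $N$ vanish.

Suppose next that $p=\gamma<s+1$, so that $d\ge2$ and $w=b$. Keep $f_v=f_0$. Define the Prouhet signs $e_i\in\{-1,1\}$ by $\sum_{i<2^N}e_iz^i=\prod_{j<N}(1-z^{2^j})$. Put
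$$K_1(y)=\sum_ie_iK(y_1-i,y_2,\dots,y_{d-1}),\qquad g_0(x')=\frac12+\theta\Delta\sum_vK_1\Big(\frac{x'-v}b\Big).$$
Obtain $g_v$ by reversing the sign of the term with centre $v$. Then $\delta_+=-\delta_-$ is a sum of equally spaced translates of one function, with the signs $e_i$. So its moments of order less than $N$ vanish on almost every line parallel to the first axis.

In both cases (A2) and (A5) hold for small $\theta$, and any two of the edges are at distance at least $c\theta\Delta$. Each $\delta=\delta_\pm$ has the following properties:

- It is supported in $\Omega$, above a set of $x'$ of volume $O(b^{d-1})$.
- It satisfies $\int|\delta|\,dx_d\le C\theta\Delta$ for all $x'$.
- In one coordinate $x_i$ it is supported in an interval of length $O(w)$, and it has $N$ vanishing moments in that coordinate.

(ii) *Distances.* Let $F=x^l\delta$ with $|l|\le d$, and put $N'=N-d\ge\alpha$. Then $F$ has the same three properties, with $N'$ in place of $N$. Integrating $N'$ times in $x_i$, we can write $F=w^{N'}\partial_i^{N'}F_1$, where $F_1$ has the first two properties. Plancherel's identity in $x'$, applied to $F$ and $F_1$, gives for every $\omega_d$
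$$\int|\mathcal FF(\omega)|^2\big(1+|w\omega|^{-2N'}\big)d\omega'\le C\theta^2\Delta^2b^{d-1}.$$
Moreover,
$$|\omega|^{-2\alpha}\le\min(w^{2\alpha},|\omega_d|^{-2\alpha})\big(1+|w\omega|^{-2N'}\big).$$
Since $\alpha>1/2$, integration over $\omega_d$ yields
$$\int|\mathcal FF(\omega)|^2|\omega|^{-2\alpha}d\omega\le C\theta^2\Delta^2b^{d-1}w^{2\alpha-1}. \tag{5.15}$$

Let $\phi$ be the density of $\eta$ and $P_\varepsilon$ the law of $\varepsilon$. At the base point, the density of $(Y,Z)$ is at least $c(1+|y|)^{-2d}\min\{\phi(z),\phi(z-1)\}$. At an alternative it changes by
$$\phi(z-1)(\delta_+*P_\varepsilon)(y)+\phi(z)(\delta_-*P_\varepsilon)(y).$$
Integrate over $z$, and then use Plancherel's identity, (A7) and (5.15). The $\chi^2$-distance for one observation is at most
$$C\sum_\pm\int(1+|y|)^{2d}(\delta_\pm*P_\varepsilon)^2dy\le C\theta^2\Delta^2b^{d-1}w^{2\alpha-1}.$$

For $d=1$, the Kullback–Leibler divergence between the two samples is therefore at most $C\theta^2$. The two-point bound gives the assertion. For $d\ge2$ the divergence is at most $C\theta^2\log n$. For small $\theta$, this is less than one tenth of the logarithm of the number of alternatives, and the standard many-hypotheses bound gives the assertion (Tsybakov 2009, Theorems 2.2 and 2.5). ∎

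The last two proofs use a standard consequence of moment matching; compare Wu and Yang (2020). Let $\nu$ be a signed measure of bounded total variation on a fixed bounded set, and suppose that it annihilates all polynomials of degree at most $k$. If $\phi$ is a fixed nondegenerate normal density, then
$$\|\nu*\phi\|_1\le C^k/\sqrt{k!}. \tag{5.16}$$
To see this, make $\phi$ standard by an affine change of variables, and expand $\phi(\cdot-x)$ in $x$ by Taylor's formula. The derivative of order $k+1$ in any unit direction has $L_1$-norm at most $\sqrt{(k+1)!}$, which is the Gaussian $L_2$-norm of the Hermite polynomial.

*Proof of Theorem 4.2.* It suffices to treat $d=1$. For $d\ge2$ we let $m$ depend on $x_d$ only, so that the other coordinates of $Y$ carry no information. Let $k=2^j$ lie between $3\log n/\log\log n$ and $6\log n/\log\log n$.

(i) *The graph.* Let
$$S=\Big\{\sum_{i=1}^je_i5^{-i}:\ e_i\in\{0,1\}\Big\},$$
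and consider the $k^2$ points
$$(x,z)=\big((u+2v)/3,\ u/30\big),\qquad u,v\in S. \tag{5.17}$$
The base-five digits of $u+2v$ lie in $\{0,1,2,3\}$ and determine those of $u$ and $v$. Suppose that two pairs $(u,v)$ first differ in digit $i$. Then their values of $u+2v$ differ by at least $5^{-i}/4$, and their values of $u$ by at most $5^{1-i}/4$.

So the linear interpolant $m_0$ of the points (5.17), continued by constants, is Lipschitz with constant $1/2$. It takes values in $[0,1/120]$. All the points have $x\in[0,1/4]$.

For $u\in S$, exactly $2^{j-i}$ elements of $S$ first differ from $u$ in digit $i$. Each is at distance at least $\frac345^{-i}$ from $u$. Hence
$$\prod_{u'\in S,\ u'\ne u}|u-u'|\ge(3/4)^k5^{-2k},$$
and the Lagrange basis polynomials of $S$ have coefficient sums at most $C^k$.

Let $P(x,z)$ be a real polynomial of total degree less than $k$, and let $|P|$ be the Euclidean norm of its coefficients. In the variables $(u,v)$ it has degree less than $k$ in each. Lagrange interpolation on $S\times S$ shows that $|P(x,z)|\ge C^{-k}|P|$ at one of the points (5.17).

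On $[0,1]$, the function $x\mapsto P(x,m_0(x))$ has supremum norm and Lipschitz constant at most $C^k|P|$. Let $\chi:[0,1]\to[0,1]$ be Lipschitz, equal to one on $[0,0.3]$ and zero on $[1/3,1]$. It follows that
$$\int_0^1\chi(x)P(x,m_0(x))^2dx\ge C^{-k}|P|^2 . \tag{5.18}$$

(ii) *Matching moments.* On $[0,1]$ put
$$m=m_0+1_{(1/2,\,1]},\qquad \tilde m=m_0+\chi\,P(\cdot,m_0)+1_{(1/2+\Delta,\,1]},$$
and continue both by constants. The laws of $(X,m(X))$ and $(X,\tilde m(X))$ have the same moments up to degree $k$ if
$$\int_0^1\int_{m(x)}^{\tilde m(x)}x^iz^l\,dz\,dx=0\qquad\text{for all } i+l<k .$$
Identify $P$ with its coefficient vector. These equations then read $\Gamma P+R(P)=0$, where $\Gamma$ is the matrix of the quadratic form (5.18) and $R$ is continuous.

There is a constant $A\ge2$ such that:

- $\|\Gamma^{-1}\|\le A^k$;
- $\chi P(\cdot,m_0)$ has supremum norm and Lipschitz constant at most $A^k|P|$;
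- $|R(P)|\le A^k(\Delta+|P|^2)$ whenever $|P|\le A^{-k}$.

Put $\varrho=A^{-2k}/2$ and $\Delta=\varrho^2$. The map $P\mapsto-\Gamma^{-1}R(P)$ sends the ball $|P|\le\varrho$ into itself. By Brouwer's theorem it has a fixed point, and this solves the equations. For this $P$, the continuous part of $\tilde m$ is bounded by one and Lipschitz with constant one. So $m$ and $\tilde m$ both belong to the class.

By (5.16), the total variation distance between the two samples is at most $nC^k/\sqrt{k!}$, which tends to zero. The change-points differ by $\Delta=A^{-4k}/4\ge n^{-C/\log\log n}$. The two-point bound completes the proof. ∎

*Proof of Proposition 4.1.* Put $k=\lceil\log n\rceil$ and $\Delta=(k+1)^{-4}/2$. Let $u$ be the projection in $L_2[0,1]$ of $1_{(1/2,\,1/2+\Delta]}$ onto the polynomials of degree at most $k$. The Legendre expansion gives $|u|\le(k+1)^2\Delta$ on $[0,1]$, and Markov's inequality for polynomials gives $|u'|\le1$.

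So $m=1_{(1/2,\,1]}$ and $\tilde m=u+1_{(1/2+\Delta,\,1]}$, continued by constants, both belong to the class. Let $\phi$ be the density of $\varepsilon$. The two densities of $(Y,Z)$ differ by $\pm\frac14((m-\tilde m)1_{[0,1]})*\phi$. Since $m-\tilde m$ is orthogonal to all polynomials of degree at most $k$, (5.16) shows that the total variation distance between the samples tends to zero. The two-point bound gives a risk of at least $c\Delta^2$. ∎

## REFERENCES

Aragam, B. and Tai, W. M. (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. *Conference on Learning Theory*; arXiv:2203.15150.

Boysen, L., Bruns, S. and Munk, A. (2009). Jump estimation in inverse regression. *Electron. J. Statist.* **3**.

Brunel, V.-E., Klusowski, J. M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli* **27**.

Dattner, I., Reiß, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli* **22**.

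Diederich, K. and Fornæss, J. E. (1982). A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.* **49**.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21**.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**.

Goldenshluger, A., Juditsky, A., Tsybakov, A. and Zeevi, A. (2008). Change-point estimation from indirect observations. 1. Minimax complexity. *Ann. Inst. H. Poincaré Probab. Statist.* **44**.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34**.

Goldenshluger, A. and Zeevi, A. (2006). Recovering convex boundaries from blurred and noisy observations. *Ann. Statist.* **34**.

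Kang, Y., Gong, X., Gao, J. and Qiu, P. (2015). Jump detection in generalized error-in-variables regression with an application to Australian health tax policies. *Ann. Appl. Statist.* **9**.

Korostelev, A. P. (1987). On minimax estimation of a discontinuous signal. *Theory Probab. Appl.* **32**.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24**.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* **108**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**.
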